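# A curvature bias of the globalized sSQP method on infeasible problems, and a classification of growing multiplier safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract** The stabilized sequential quadratic programming (sSQP) method of Fernández, Pilotta and Torres projects its multipliers onto a box that grows like the square root of the penalty parameter $\rho$. We ask which point it selects when it does not reach feasibility. If the residuals converge and the stationary set of the infeasibility is nondegenerate, the limit is stationary for the objective minus an explicit curvature term. This gives a wrong answer even on a convex program. Scaling the multipliers into the box removes the error on all infeasible convex programs.

We then classify the safeguards $r(\rho)B$, with $B$ a convex body and $r$ nondecreasing, for an augmented Lagrangian method with globally solved subproblems and at least two constraints. The closest feasible problem of every infeasible convex program is solved if and only if $B$ is a centered Euclidean ball, $r=o(\sqrt\rho)$, or $r/\rho\to\infty$. Sharp thresholds are also obtained for nonconvex problems with a unique residual of least norm.

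**Keywords** Sequential quadratic programming · Augmented Lagrangian · Infeasible problems · Multiplier safeguards

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a compact box, and let $f$ and $h=(h_1,\dots,h_m)$ be of class $C^2$ near $\Omega$. We consider the program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad x\in\Omega, \tag{1}$$

which need not be feasible. Its infeasibility measure and augmented Lagrangian are

$$\varphi(x)=\tfrac12\|h(x)\|^2,\qquad \bar L(x,\lambda,\rho)=f(x)+\langle\lambda,h(x)\rangle+\rho\varphi(x).$$

When (1) is infeasible, its usual substitute is the *closest feasible problem*

$$\text{minimize } f(x)\quad\text{subject to } x\in\operatorname{argmin}_\Omega\varphi , \tag{2}$$

whose optimal value we denote by $f^*$.

Fernández, Pilotta and Torres [9] globalized the sSQP method of Wright [15] by means of the inexact restoration scheme of [10]. At each outer iteration they compute an approximate stationary point of $\bar L(\cdot,\lambda^k,\rho_k)$ and project the new multiplier estimate onto

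$$\Lambda_k=[-\alpha_L\sqrt{\rho_k},\ \alpha_U\sqrt{\rho_k}]^m. \tag{3}$$

If $\rho_k\to\infty$, the limit points are stationary for $\varphi$ on $\Omega$ [9, Theorem 2]. This conclusion does not involve $f$. Our question is whether the method still minimizes $f$ among the least infeasible points, and what it minimizes if it does not.

Two extreme cases suggest a positive answer. With a fixed box and globally solved subproblems, the limit points minimize $\varphi$, and they minimize $f$ among the points with the same residual; see [5, Chap. 5] and the related results in [6, 11]. With no safeguard, the method approaches the closest feasible problem of a convex program under suitable hypotheses [1, 7, 8]. Growing safeguards lie between these extremes and have recently been developed under the name of elastic safeguards [3]. We know of no result on the point that they select in (2).

The answer turns out to be negative, and the exponent $1/2$ in (3) is critical. We prove the following results.

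- Under nondegeneracy assumptions, and if the residuals converge, the method of [9] selects a stationary point of $f-\kappa_a$. Here $\kappa_a$ depends on the curvature of the constraints and on a boundary point $a$ of the scaled box (Theorem 1 and Corollary 1).
- If the multipliers are scaled radially into $\Lambda_k$, the method solves (2) for every infeasible convex program written with slack variables. No nondegeneracy is needed (Theorem 2).
- For globally solved subproblems, $m\ge2$ and a unique residual of least norm, we determine exactly which safeguards $r(\rho)B$ always solve (2) (Theorem 3). For boxes of radius $\rho^p$ and convex programs, failure is possible precisely when $1/2\le p\le1$. For analytic nonconvex problems it is possible for every $p>0$ and every shape.

Section 2 recalls the method of [9], and Sect. 3 studies its infeasible limit points. A model algorithm with a general safeguard is stated in Sect. 4 and analyzed in Sect. 5. Section 6 works out an example, and Sect. 7 contains final remarks.

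Norms are Euclidean unless marked otherwise, and *ball* means a Euclidean ball centered at the origin. The columns of $\nabla h$ are the gradients of the $h_i$. We write $\Pi_C$ for the projection onto $C$, $\mathcal N_\Omega$ for the normal cone, and $A^\dagger$ for the pseudoinverse.

## 2 The globalized sSQP method

Only the outer structure of [9, Algorithm 2] is needed. Its inner loop returns $x^{k+1}\in\Omega$ and an estimate $\nu^{k+1}\in\mathbb R^m$. We compare two updates.

- **Method P** is the original one: $\lambda^{k+1}=\Pi_{\Lambda_k}(\nu^{k+1})$.
- **Method R** takes $\lambda^{k+1}=\theta_k\nu^{k+1}$, with the largest $\theta_k\in[0,1]$ such that $\lambda^{k+1}\in\Lambda_k$.

Normalizing multipliers is a known device; see, e.g., [13]. Method R keeps the two properties of the update that are used in [9]: it maps into $\Lambda_k$, and it leaves the points of $\Lambda_k$ unchanged.

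Let $\sigma_k\ge\|h(x^k)\|$ be the Karush–Kuhn–Tucker residual at $(x^k,\lambda^k)$, and let $\gamma\in(0,1)$. The penalty parameter is kept if

$$\|h(x^{k+1})\|\le\gamma\|h(x^k)\|\qquad\text{or}\qquad\sigma_{k+1}\le\gamma\min_{j\le k}\sigma_j, \tag{4}$$

and it is multiplied by 10 otherwise. The method stops when $\sigma_k\le\varepsilon$, for a given $\varepsilon>0$. The inner tolerances $\epsilon_k$ tend to zero.

**Proposition 1** [9, Proposition 1] *There are points $y^k\in\Omega$ and matrices $M_k$ such that, with $d^k=x^{k+1}-y^k$,*

$$w^k:=-\nabla f(y^k)-M_kd^k-\nabla h(y^k)\nu^{k+1}\in\mathcal N_\Omega(x^{k+1}), \tag{5}$$

$$\nu^{k+1}=\lambda^k+\rho_k\big(h(y^k)+\nabla h(y^k)^\top d^k\big), \tag{6}$$

$$\|d^k\|\le\epsilon_k,\qquad\rho_k\|\nabla h(y^k)^\top d^k\|\le\epsilon_k. \tag{7}$$

These relations express the optimality conditions and the stopping test of the last quadratic program, whose Hessian approximation is $M_k$. They therefore hold for both methods. Exact stationary points of $\bar L(\cdot,\lambda^k,\rho_k)$ satisfy them with $d^k=0$.

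As in [9], we assume that $\{M_k\}$ is bounded. We consider infinite runs, and every run is infinite if $\varepsilon<\min_\Omega\|h\|$.

**Lemma 1** *Suppose that (5)–(7) hold and that $\{\lambda^k/\rho_k\}$ is bounded. Then $w_i^kd_i^k\ge0$ for all $i$, and*

$$\nabla_x\bar L(y^k,\lambda^k,\rho_k)+w^k=O(\epsilon_k),\qquad\langle w^k,d^k\rangle=O(\epsilon_k).$$

*Proof* The signs follow from (5), because $y^k$ lies in the box $\Omega$. The first estimate follows by inserting (6) and (7) in (5). For the second, $\{\nu^{k+1}/\rho_k\}$ is bounded by (6), and

$$\langle w^k,d^k\rangle=-\langle\nabla f(y^k)+M_kd^k,d^k\rangle-\big\langle\nu^{k+1}/\rho_k,\ \rho_k\nabla h(y^k)^\top d^k\big\rangle.\qquad\square$$

**Lemma 2** *Consider Method P or Method R. If $\liminf\|h(x^k)\|>0$, then $\rho_k\to\infty$. If $h(x^k)\to\bar h\ne0$, then each limit point $a$ of the bounded sequence $\{\lambda^k/\sqrt{\rho_k}\}$ has the following form.*

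(a) *For Method P, $\sqrt{10}\,a\in[-\alpha_L,\alpha_U]^m$, with $\sqrt{10}\,a_i=\alpha_U$ if $\bar h_i>0$ and $\sqrt{10}\,a_i=-\alpha_L$ if $\bar h_i<0$.*

(b) *For Method R, $a\in\mathbb R_+\bar h$.*

*Proof* Since $\sigma_k>\varepsilon$ for all $k$, the second test in (4) holds only finitely often. If $\{\rho_k\}$ were bounded, the first test would hold for all large $k$, and $h(x^k)$ would tend to zero.

If $h(x^k)\to\bar h\neq0$, both tests eventually fail, so $\rho_{k+1}=10\rho_k$ for large $k$. By (3), (6) and (7), $\nu^{k+1}/\rho_k\to\bar h$. Both claims now follow from the definitions of the updates. □

## 3 Convergence analysis

Let $\bar x\in\Omega$ be infeasible, and set $J=\{i\mid\partial_i\varphi(\bar x)=0\}$. Let $\nabla_J$ denote differentiation with respect to the variables in $J$, and define

$$V=\{x\mid x_i=\bar x_i\text{ for } i\notin J\},\qquad Z=\{x\in V\mid\nabla_J\varphi(x)=0\}.$$

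We use two nondegeneracy conditions. The first is the Morse–Bott condition with constant residual, and the second is transversality to the remaining bounds.

**Assumption A1** Near $\bar x$, the map $h$ is $C^\infty$, the set $Z$ is a smooth manifold with tangent spaces $T_xZ=\ker\nabla_J^2\varphi(x)$, and $h$ is constant on $Z$.

**Assumption A2** If $w\in\mathcal N_\Omega(\bar x)$ is orthogonal to $T_{\bar x}Z$, then $w_J=0$.

We call $\bar x$ *stationary for $F$ on $Z\cap\Omega$* if some $w\in\mathcal N_\Omega(\bar x)$ satisfies $F'(\bar x)\xi+\langle w,\xi\rangle=0$ for all $\xi\in T_{\bar x}Z$. For $a\in\mathbb R^m$ and $x\in Z$ near $\bar x$, let

$$\kappa_a(x)=\tfrac12\big\langle\nabla_Jh(x)a,\ [\nabla_J^2\varphi(x)]^\dagger\,\nabla_Jh(x)a\big\rangle. \tag{8}$$

Second-order terms of this kind are classical in the perturbation theory of nonisolated minimizers [14].

**Theorem 1** *Let (5)–(7) hold, with $\lambda^k$ produced by any rule. Suppose that along a subsequence, for some numbers $\beta_k>0$,*

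$$x^{k+1}\to\bar x,\qquad\rho_k\to\infty,\qquad\frac{\lambda^k}{\beta_k}\to a,\qquad\frac{\beta_k}{\rho_k}\to0,\qquad\frac{\rho_k}{\beta_k^2}\to\vartheta\in[0,\infty).$$

*If A1 and A2 hold, then $\bar x$ is stationary for $\vartheta f-\kappa_a$ on $Z\cap\Omega$.*

*Proof* We work along the subsequence, on which $\beta_k\to\infty$.

We first eliminate the variables outside $J$. By (5)–(7), $w^k/\rho_k\to-\nabla\varphi(\bar x)$. For $i\notin J$ and large $k$ we thus have $w_i^k\ne0$, so $x_i^{k+1}$ lies at a bound and equals $\bar x_i$. Lemma 1 then gives $|y_i^k-\bar x_i|=O(\epsilon_k/\rho_k)$.

Let $\tilde y^k=\Pi_V(y^k)$. The gradient of $\bar L(\cdot,\lambda^k,\rho_k)$ has Lipschitz constant $O(\rho_k)$, so Lemma 1 yields

$$\nabla_J\bar L(\tilde y^k,\lambda^k,\rho_k)+w_J^k\to0. \tag{9}$$

Since $\Omega$ is a box, $w_J^k$ extended by zeros belongs to $\mathcal N_\Omega(\bar x)$ for large $k$.

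Next, take smooth coordinates $(z,s)$ on $V$, centered at $\bar x$, in which $Z=\{s=0\}$. Put $A(z)=\partial_s^2\varphi(z,0)$ and $G(z)=\partial_sh(z,0)$. By A1, $A(z)$ is invertible.

Because $h$ is constant on $Z$, the vector $\nabla_Jh(x)a$ is orthogonal to $\ker\nabla_J^2\varphi(x)$. Hence $-\kappa_a(x)$ is the unique critical value of the quadratic

$$\xi\mapsto\langle\nabla_Jh(x)a,\xi\rangle+\tfrac12\langle\nabla_J^2\varphi(x)\xi,\xi\rangle .$$

As $\nabla_J\varphi=0$ on $Z$, a change of coordinates only composes this quadratic with a linear isomorphism. Therefore

$$\kappa_a(z)=\tfrac12\langle G(z)^\top a,A(z)^{-1}G(z)^\top a\rangle. \tag{10}$$

Let $(z,s)$ be the coordinates of $\tilde y^k$, and let $(w_z,w_s)$ be the components of the covector $w_J^k$. We drop the index $k$ and write $\partial_i$ for $\partial/\partial z_i$. Taylor expansion in $s$ turns (9) into

$$G^\top\lambda+\rho As+w_s=O(1+\beta\|s\|+\rho\|s\|^2), \tag{11}$$

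$$\partial_if+\langle\lambda,(\partial_iG)s\rangle+\tfrac\rho2\langle(\partial_iA)s,s\rangle+(w_z)_i=o(1)+O(\beta\|s\|^2+\rho\|s\|^3). \tag{12}$$

By A2 and compactness, $\|w_J\|=O(\|w_z\|)$. Thus (12) gives

$$\|w_J\|=O(1+\beta\|s\|+\rho\|s\|^2). \tag{13}$$

Since $s\to0$, relations (11) and (13) imply $G^\top\lambda+\rho As=o(\beta)+o(\rho\|s\|)$. Consequently,

$$\rho s/\beta\to\xi:=-A(0)^{-1}G(0)^\top a .$$

By (13), $\rho w_J/\beta^2$ is bounded, and we may assume that it converges to some $\bar w\in\mathcal N_\Omega(\bar x)$. Multiplying (12) by $\rho/\beta^2$ and taking limits, we obtain

$$\vartheta\,\partial_if+\langle a,(\partial_iG)\xi\rangle+\tfrac12\langle(\partial_iA)\xi,\xi\rangle+(\bar w_z)_i=0 .$$

Differentiation of (10) shows that the two middle terms add up to $-\partial_i\kappa_a(0)$. □

**Corollary 1** *Suppose that $h(x^k)\to\bar h\ne0$, and let $\bar x$ be a limit point that satisfies A1 and A2. For Method P, $\bar x$ is stationary for $f-\kappa_a$ on $Z\cap\Omega$, for some $a$ as in Lemma 2(a). For Method R, it is stationary for $f$ on $Z\cap\Omega$.*

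*Proof* Apply Lemma 2 and Theorem 1 with $\beta_k=\sqrt{\rho_k}$. On $Z$ we have $\nabla_Jh(x)\bar h=\nabla_J\varphi(x)=0$, so $\kappa_a=0$ when $a\in\mathbb R_+\bar h$. □

*Remark 1* Theorem 1 describes three regimes. Multipliers of size $o(\sqrt{\rho_k})$ give $a=0$ and cause no bias. Sizes strictly between the orders $\sqrt{\rho_k}$ and $\rho_k$ give $\vartheta=0$, so $f$ disappears from the limiting condition. At the scale of (3), both terms survive. The bias has no effect when $\kappa_a$ is constant on $Z$, for instance when $Z$ is a point or $h$ is affine.

For convex programs we can dispense with A1 and A2. We call (1) a *convex program* if $x=(z,s)$, $f$ is a convex function of $z$, and each $h_i$ is either affine in $z$ or of the form $\pm(g_i(z)+s_i)$. In the latter case $g_i$ is convex, $s_i\in[0,\bar s_i]$, and $\bar s_i>0$ is large enough that $g_i+\bar s_i>0$ on $\Omega$.

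**Lemma 3** *For a convex program, $h(\Omega)$ has a unique point $\bar h$ of least norm, and*

$$\langle\bar h,h(x)-\bar h\rangle\ge0\quad\text{for all }x\in\Omega. \tag{14}$$

*Proof* When the slacks range over $[0,\infty)$, the values of $h$ form a closed convex set containing $h(\Omega)$. Its point of least norm satisfies (14). This point is attained with $s_i=\max\{0,-g_i(z)\}\le\bar s_i$, so it lies in $h(\Omega)$. □

**Theorem 2** *Let (1) be an infeasible convex program. Then $h(x^k)\to\bar h$ for both methods. For Method R, every limit point of $\{x^k\}$ solves (2). For Method P with $\alpha_L=\alpha_U=\alpha$,*

$$\limsup_{k\to\infty}f(x^k)\le f^*+\frac{\alpha^2}{40}\Big(m-\frac{\|\bar h\|_1^2}{\|\bar h\|^2}\Big).$$

*Proof* By Lemma 2, $\rho_k\to\infty$. Consider a constraint $h_i=g_i+s_i$; the opposite sign is treated symmetrically. If $s_i^{k+1}<\bar s_i$, the $s_i$-component of (5) gives $\nu_i^{k+1}\ge-O(\epsilon_k)$. If $s_i^{k+1}=\bar s_i$ and $k$ is large, then $h_i(y^k)$ exceeds a positive constant, and (6) gives $\nu_i^{k+1}>0$.

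Hence there is $\tilde\nu=\nu^{k+1}+O(\epsilon_k)$ such that $\ell=f+\langle\tilde\nu,h\rangle$ is convex. Let $x^*$ solve (2). By (5) and Lemma 1,

$$\ell(x^*)-\ell(y^k)\ge-\langle w^k,x^*-x^{k+1}\rangle-\langle w^k,d^k\rangle-O(\epsilon_k)\ge-O(\epsilon_k).$$

With $v^k=h(y^k)-\bar h$, relations (6) and (7) turn this into

$$f(y^k)+\langle\lambda^k+\rho_k\bar h+\rho_kv^k,v^k\rangle\le f^*+O(\epsilon_k).$$

Let $\Delta_k=\operatorname{dist}(\lambda^k,\mathbb R_+\bar h)$, which is $O(\sqrt{\rho_k})$. By (14),

$$f(y^k)-f^*-O(\epsilon_k)\le\Delta_k\|v^k\|-\rho_k\|v^k\|^2\le\frac{\Delta_k^2}{4\rho_k}.$$

The left-hand side is bounded, so $v^k\to0$ and $h(x^k)\to\bar h$.

Now apply Lemma 2. For Method R it gives $\Delta_k^2/\rho_k\to0$. For Method P, each limit $a$ satisfies $\|a\|^2\le m\alpha^2/10$ and $\langle a,\bar h\rangle=\alpha\|\bar h\|_1/\sqrt{10}$, which gives the stated bound. □

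## 4 Description of a model algorithm

We now let the shape and the growth of the safeguard vary. To separate their effect from that of local minimizers, we solve the subproblems globally, as in [4].

A *safeguard* is a pair $(B,r)$, where $B\subset\mathbb R^m$ is compact and convex with $0\in\operatorname{int}B$, and $r:(0,\infty)\to(0,\infty)$ is nondecreasing.

**Algorithm 1** Let $\gamma\in(0,1)$ and $0\le\epsilon_k\to0$.

Step 0: *Initialization.* Take $x^0\in\Omega$, $\lambda^0\in\mathbb R^m$, $\rho_0>0$ and $k=0$.

Step 1: *Subproblem.* Find $x^{k+1}\in\Omega$ with $\bar L(x^{k+1},\lambda^k,\rho_k)\le\min_\Omega\bar L(\cdot,\lambda^k,\rho_k)+\epsilon_k$.

Step 2: *Multipliers.* Set $\lambda^{k+1}=\Pi_{r(\rho_k)B}\big(\lambda^k+\rho_kh(x^{k+1})\big)$.

Step 3: *Penalty parameter.* Set $\rho_{k+1}=\rho_k$ if $\|h(x^{k+1})\|\le\gamma\|h(x^k)\|$, and $\rho_{k+1}=10\rho_k$ otherwise. Increase $k$ and return to Step 1.

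The second test in (4) is omitted because it holds only finitely often on an infeasible problem.

Let $\mathcal P$ be the class of infeasible problems (1), with $m$ fixed and $n$ arbitrary, for which $h(\Omega)$ has a unique point $\bar h$ of least norm. For $q\ge2$, let $\mathcal P_q\subset\mathcal P$ consist of the problems that satisfy, for some $c>0$,

$$\|h(x)\|^2-\|\bar h\|^2\ge2c\,\|h(x)-\bar h\|^q\quad\text{for all }x\in\Omega. \tag{15}$$

By (14), infeasible convex programs belong to $\mathcal P_2$.

A safeguard is *reliable* on a class if, for every problem in the class and every run of Algorithm 1, all limit points of $\{x^k\}$ solve (2). From now on $v^k=h(x^{k+1})-\bar h$. On $\mathcal P$, reliability means that $v^k\to0$ and $\limsup f(x^k)\le f^*$.

Comparing $x^{k+1}$ with a solution of (2) in Step 1 gives

$$f(x^{k+1})+\langle\lambda^k,v^k\rangle+\frac{\rho_k}2\big(\|h(x^{k+1})\|^2-\|\bar h\|^2\big)\le f^*+\epsilon_k. \tag{16}$$

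**Lemma 4** *On a problem in $\mathcal P$, we have $\rho_k\to\infty$ and $\sum_{j\le k}\rho_j=O(\rho_k)$. If $r=o(\rho)$, then $v^k\to0$. If $r/\rho\to\infty$, the projection in Step 2 is eventually inactive.*

*Proof* The norm $\|h\|$ lies between two positive constants on $\Omega$. Each value of the penalty parameter is therefore used a bounded number of times, which proves the first claim.

If $r=o(\rho)$, dividing (16) by $\rho_k$ gives $\|h(x^{k+1})\|\to\|\bar h\|$. Compactness and the uniqueness of $\bar h$ then give $v^k\to0$.

Finally, the projection does not increase norms, so $\|\lambda^k+\rho_kh(x^{k+1})\|=O(\sum_{j\le k}\rho_j)=O(\rho_k)$. This proves the last claim. □

## 5 Safeguard growth results

We begin with the sufficient conditions. Part (a) below is the known result for bounded multipliers [5], and the case $r/\rho\to\infty$ of (d) is a version of the unsafeguarded convex theory. The proof subtracts the drift of the multipliers along $\bar h$, as in [1], and uses a recursion familiar from the feasible case [12].

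**Proposition 2** *The safeguard $(B,r)$ is reliable*

(a) *on $\mathcal P$, if $r$ is bounded;*

(b) *on $\mathcal P_q$, if $r=o(\rho^{1/q})$;*

(c) *on $\mathcal P_q$, if $B$ is a ball and $r=o(\rho^{2/q})$;*

(d) *on infeasible convex programs, if $B$ is a ball or $r/\rho\to\infty$.*

*Proof* Put $\delta_k=f(x^{k+1})-f^*-\epsilon_k$, which is a bounded sequence. In (a)–(c), Lemma 4 gives $v^k\to0$, and it remains to show that $\limsup\delta_k\le0$.

In (a), this follows from (16), since $\delta_k\le\|\lambda^k\|\|v^k\|$. In (b), put $U_k=\rho_k^{1/q}\|v^k\|$. Then (15) and (16) give $\delta_k\le o(1)U_k-cU_k^q\le o(1)$.

In (c) and (d), after discarding finitely many iterations, Step 2 has the form

$$\lambda^{k+1}=\theta_k\big(\lambda^k+\rho_kh(x^{k+1})\big),\qquad\theta_k\in[0,1].$$

Thus $\lambda^k=T_k\bar h+\mu^k$, where $T_0=0$, $\mu^0=\lambda^0$ and

$$T_{k+1}=\theta_k(T_k+\rho_k),\qquad\mu^{k+1}=\theta_k(\mu^k+\rho_kv^k). \tag{17}$$

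By Lemma 4, $0\le T_k=O(\rho_k)$.

*Proof of* (c). For large $k$ we have $\|\lambda^k+\rho_kh(x^{k+1})\|\ge\rho_k\|\bar h\|/2$. Hence $\theta_k=o(\rho_k^{2/q-1})$, and (17) gives $T_k=o(\rho_k^{2/q})$.

The minimality of $\|\bar h\|$ implies $\langle\bar h,v^k\rangle\ge-\|v^k\|^2/2$. With $W_k=\rho_k^{-1/q}\|\mu^k\|$, relations (15) and (16) give

$$\delta_k\le W_kU_k+o(1)U_k^2-cU_k^q. \tag{18}$$

Since $q\ge2$ and $\{\delta_k\}$ is bounded, $U_k=O(1+W_k)$. By (17),

$$W_{k+1}\le\theta_kW_k+\theta_k\rho_k^{1-2/q}U_k=o(1)(1+W_k).$$

Therefore $W_k\to0$ and $\{U_k\}$ is bounded, so (18) gives $\limsup\delta_k\le0$.

*Proof of* (d). By (14) and (16), $\delta_k+\langle\mu^k,v^k\rangle+\frac{\rho_k}2\|v^k\|^2\le0$. Hence

$$\|\mu^{k+1}\|^2\le\|\mu^k+\rho_kv^k\|^2\le\|\mu^k\|^2-2\rho_k\delta_k. \tag{19}$$

Summing (19) and using Lemma 4, we see that $\mu^k$ and $\mu^k+\rho_kv^k$ are $O(\sqrt{\rho_k})$. Thus $v^k\to0$, which implies $\liminf\delta_k\ge0$. Summing (19) again now gives $\|\mu^k\|^2=o(\rho_k)$. Finally, (19) yields $\delta_k\le\|\mu^k\|^2/(2\rho_k)\to0$. □

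For the converse statements we need to know where Step 2 places the multipliers.

**Lemma 5** *Let $m\ge2$, and let the numbers $0<\tau_j\le10^j$ satisfy $\limsup_jr(10^j)/\tau_j>0$. There are orthonormal vectors $e,e'$ and constants $N\ge1$, $c_1,c_2>0$ with the following property. Every run with $\rho_0=1$ and $h(x^k)\to Ne$, on any problem, has infinitely many indices $k$ at which, writing $\rho_k=10^{j+1}$,*

$$\|\lambda^k\|\le c_2\rho_k,\qquad\langle\lambda^k,e\rangle\ge c_1\max\{\|\lambda^k\|,\tau_j\}. \tag{20}$$

*If $B$ is not a ball and $r/\rho\not\to\infty$, we may also require that $N\min_i|e_i|>c_2$ and, at the same indices,*

$$\langle\lambda^k,e'\rangle\ge c_1\tau_j. \tag{21}$$

*Proof* In such a run, $\rho_{k+1}=10\rho_k$ for large $k$. If $r/\rho\to\infty$, Lemma 4 gives $\lambda^{k+1}/\rho_{k+1}=(\lambda^k/\rho_k+h(x^{k+1}))/10$ for large $k$, so $\lambda^k/\rho_k\to Ne/9$. Then (20) holds for any $e$, with $N=c_2=1$ and $c_1=1/2$.

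Suppose now that $r/\rho\not\to\infty$. We claim that for some $C\ge10$ and infinitely many $j$,

$$\tau_j/C\le r(10^j)\le C\,10^j. \tag{22}$$

By the hypotheses and the monotonicity of $r$, each inequality holds infinitely often if $C$ is large. If the second holds for all large $j$, the claim follows. Otherwise there are infinitely many $j$ such that it holds at $j$ and fails at $j-1$. For these $j$ we have $r(10^j)>C\,10^{j-1}\ge\tau_j$, which proves the claim.

Next we choose $e$. The support function of $B$ is Lipschitz. At almost every unit vector $e$ it is differentiable, and its gradient is the unique maximizer $b$ of $\langle e,\cdot\rangle$ on $B$. If $b$ were parallel to $e$ almost everywhere, the support function would be constant on the connected unit sphere, and $B$ would be a ball.

Thus, if $B$ is not a ball, we can choose $e$ with no zero component, and a unit vector $e'\perp e$, such that $\langle b,e'\rangle>0$. If $B$ is a ball, take any orthonormal $e,e'$. In both cases $\langle b,e\rangle>0$.

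We have $\Pi_B(y)\to b$ as $\|y\|\to\infty$ and $y/\|y\|\to e$. To see this, divide the inequality $\langle y-\Pi_B(y),b-\Pi_B(y)\rangle\le0$ by $\|y\|$ and use the uniqueness of $b$.

Let $R=\max_{y\in B}\|y\|$. Take a large $j$ that satisfies (22), and let $k$ be the index with $\rho_{k-1}=10^j$ and $\rho_k=10^{j+1}$. Then

$$\frac{\lambda^k}{r(10^j)}=\Pi_B\Big(\frac{10^j}{r(10^j)}(Ne+\zeta)\Big),\qquad\|\zeta\|\le CR+1,\qquad\frac{10^j}{r(10^j)}\ge\frac1C .$$

For all large $N$, this vector lies in any prescribed neighborhood of $b$. Together with (22), this gives (20), and also (21) if $B$ is not a ball. The constants $c_1$ and $c_2=CR$ do not depend on $N$, so $N$ may be increased further. □

In the next two proofs we take $\rho_0=1$ and $\epsilon_k=0$. We abbreviate $\lambda=\lambda^k$ and $\rho=\rho_k$.

**Proposition 3** *Let $m\ge2$. If $B$ is not a ball, $r\ne o(\sqrt\rho)$ and $r/\rho\not\to\infty$, then $(B,r)$ is not reliable on infeasible convex programs.*

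*Proof* Since $r$ is monotone, Lemma 5 applies with $\tau_j=10^{j/2}$. On $(t,u,s)\in[1,2]\times[-1,1]\times[0,1]^m$, and for $\delta>0$, consider the convex program with

$$f=\delta t,\qquad h_i=\Big(N+\frac{u^2}{2t}\Big)e_i+ue_i'+\operatorname{sgn}(e_i)s_i .$$

Here $\langle e,h-Ne\rangle=u^2/(2t)+\sum_i|e_i|s_i$. Hence $\bar h=Ne$, and the only solution of (2) is $(1,0,0)$. Suppose that the run converges to it.

Take a large index $k$ given by Lemma 5. Write $x^{k+1}=(t,u,s)$ and $\nu=\lambda+\rho h(x^{k+1})$. Since $N|e_i|>c_2$, we have $\partial\bar L/\partial s_i=\operatorname{sgn}(e_i)\nu_i>0$, and so $s=0$.

By (20), $\rho\le\langle\nu,e\rangle\le(c_2+N+1)\rho$. Stationarity in $u$ reads

$$\big(\rho+\langle\nu,e\rangle/t\big)u=-\langle\lambda,e'\rangle .$$

With (21), this gives $\rho u^2\ge c_3:=c_1^2/[10(c_2+N+2)^2]$. Therefore

$$\frac{\partial\bar L}{\partial t}=\delta-\frac{\langle\nu,e\rangle u^2}{2t^2}\le\delta-\frac{c_3}8 .$$

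The constant $c_3$ does not depend on $\delta$. For $\delta<c_3/8$ we obtain $t=2$ infinitely often, a contradiction. □

**Proposition 4** *Let $m\ge2$ and $q\ge2$. The safeguard $(B,r)$ is not reliable on $\mathcal P_q$ in either of the following cases:*

(i) *$r\ne o(\rho^{2/q})$;*

(ii) *$B$ is not a ball and $r\ne o(\rho^{1/q})$.*

*For even $q$, it fails on an analytic problem. If $r$ is unbounded, it fails on a $C^\infty$ problem in $\mathcal P$.*

*Proof* In case (ii) we may assume that (i) does not hold, so that $r/\rho\to0$. We apply Lemma 5 with the following numbers $\tau_j$, and define $u_j\to0$ accordingly.

| Case | $\tau_j$ | $u_j$ |
|---|---|---|
| (i) | $10^{2j/q}$ | $10^{-j/q}$ |
| (ii) | $10^{j/q}$ | $10^{-j/q}$ |
| $r$ unbounded | $\min\{r(10^j),10^j\}$ | $\tau_j^{-1/2}$ |

Let $\delta\in(0,1)$. Choose an even function $\chi:[-1,1]\to[0,1]$ that vanishes only at $0$ and satisfies $\chi(u_j)\le\delta10^{-j}$ for large $j$. In (i) and (ii), take $\chi(u)=\delta|u|^q$.

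In the last case, take a sum $\sum_l\eta_l\chi_l$ of smooth even functions, where $\chi_l$ vanishes on $[-1/l,1/l]$ and is positive elsewhere. Each $\chi_l$ is nonzero at only finitely many $u_j$. Sufficiently small $\eta_l>0$ therefore give a $C^\infty$ function with the required properties.

On $(t,u)\in[1,2]\times[-1,1]$, define

$$f=\delta t,\qquad h=N(1+\chi(u))\big(\cos(tu)\,e+\sin(tu)\,e'\big).$$

This problem belongs to $\mathcal P$, with $\bar h=Ne$, and the only solution of (2) is $(1,0)$. In (i) and (ii) it belongs to $\mathcal P_q$, since $\|h\|^2-N^2\ge2N^2\delta|u|^q$ and $\|h-\bar h\|\le3N|u|$. In those cases it is analytic when $q$ is even.

Suppose that the run converges to $(1,0)$, and take a large index $k$ given by Lemma 5. Up to a constant, the augmented Lagrangian equals

$$E(t,u)=\delta t+\langle\lambda,h-Ne\rangle+\frac\rho2(\|h\|^2-N^2).$$

Put $c_4=Nc_2+2N^2$. On $[0,1]$ we have $1-\cos u\ge u^2/3$ and $\sin u\ge u/3$. Hence, for one choice of sign,

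$$E(1,\pm u_j)\le\delta-\tfrac13\big(\langle\lambda,e\rangle u_j^2+|\langle\lambda,e'\rangle|u_j\big)+c_4\rho\chi(u_j)\le\delta-\frac{c_1}3+10c_4\delta .$$

The constants do not depend on $\delta$ or $\chi$. We fix $\delta$ so small that the right-hand side is negative. Then $E^*:=\min_\Omega E<0$.

Write $x^{k+1}=(\hat t,\hat u)$, and extend $E$ by the same formula to $t\in[0,2]$. By (20), $E(0,\hat u)\ge0$. Since $\hat u\to0$, (20) also gives, for large $k$,

$$\frac{\partial^2E}{\partial t^2}(t,\hat u)=-\hat u^2\langle\lambda,h(t,\hat u)\rangle\le0\quad\text{for }t\in[0,2].$$

By concavity,

$$E^*=E(\hat t,\hat u)\ge\frac{\hat t}2E(2,\hat u)\ge\frac{\hat t}2E^* .$$

As $E^*<0$, this forces $\hat t=2$ infinitely often, a contradiction. □

We can now state the classification.

**Theorem 3** *Let $m\ge2$, and let $(B,r)$ be a safeguard for Algorithm 1.*

1. *It is reliable on infeasible convex programs if and only if $B$ is a ball, $r=o(\sqrt\rho)$, or $r/\rho\to\infty$.*
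2. *It is reliable on $\mathcal P_q$, $q\ge2$, if and only if either $r=o(\rho^{1/q})$, or $B$ is a ball and $r=o(\rho^{2/q})$.*
3. *It is reliable on the real analytic problems in $\mathcal P$ if and only if $r=O(\rho^p)$ for every $p>0$.*
4. *It is reliable on the $C^\infty$ problems in $\mathcal P$ if and only if $r$ is bounded.*

*Proof* Items 1, 2 and 4 follow from Propositions 2–4.

For item 3 we use the Łojasiewicz inequality [2, Theorem 6.4]. It states that if $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set and $F_1^{-1}(0)\subset F_2^{-1}(0)$, then $|F_1|\ge c|F_2|^q$ for some $c,q>0$. We apply it to $F_1=\|h\|^2-\|\bar h\|^2$ and $F_2=\|h-\bar h\|$. Every analytic problem in $\mathcal P$ therefore belongs to some $\mathcal P_q$, and Proposition 2(b) gives sufficiency.

If $r\ne O(\rho^p)$ for some $p>0$, apply Proposition 4(i) with an even $q\ge2/p$. □

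## 6 An example

Consider the convex program

$$\begin{array}{ll}\text{minimize}&t\\ \text{subject to}&2-u+u^2/t+s_1=0,\\&1+2u+u^2/(2t)+s_2=0,\\&1\le t\le20,\quad|u|\le5,\quad0\le s_1,s_2\le10.\end{array}$$

Each constraint can be satisfied separately, but

$$2h_1+h_2=5+\frac{5u^2}{2t}+2s_1+s_2\ge5 .$$

Thus $\bar h=(2,1)$, the least infeasible points are those with $u=0$ and $s=0$, and (2) is solved at $t=1$. By Theorem 2, all limit points of Methods P and R are least infeasible.

At any such point $\partial\varphi/\partial s_i=\bar h_i>0$, so $J$ consists of the variables $t$ and $u$. On $V=\{s=0\}$ we have

$$\varphi=\frac52\Big[\Big(1+\frac{u^2}{2t}\Big)^2+u^2\Big].$$

Hence $Z=\{u=0,\ s=0\}$ and $\nabla_J^2\varphi=\operatorname{diag}(0,\,5+5/t)$ on $Z$. Assumptions A1 and A2 hold, including at $t=1$ and $t=20$.

For Method P, Lemma 2 gives $a=\alpha_U(1,1)/\sqrt{10}$, so that $\nabla_Jh\,a=(0,\alpha_U/\sqrt{10})$. By (8),

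$$f-\kappa_a=t-\frac{\alpha_U^2}{100}\cdot\frac t{1+t}.$$

This function is strictly convex and has a single stationary point on $[1,20]$. By Corollary 1, the whole sequence converges, and

$$t_k\to\Pi_{[1,20]}\Big(\frac{\alpha_U}{10}-1\Big).$$

This holds for every starting point and every bounded sequence $\{M_k\}$. With the value $\alpha_U=100$ used in the experiments of [9], the objective values converge to $9$, although $f^*=1$. With $\alpha_U\ge210$, the method converges to the worst of the least infeasible points. Method R converges to $t=1$ for all $\alpha_L,\alpha_U>0$.

## 7 Conclusions

On infeasible problems, the square-root box of [9] is at the scale where the curvature of the constraints competes with the objective. Under A1 and A2, the function that governs the limit is given by (8). Radial scaling into the same box removes the curvature term, and it solves the closest feasible problem of every infeasible convex program.

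For globally solved subproblems, Theorem 3 shows that a growing safeguard can fail where both the fixed safeguard and the unsafeguarded method succeed. On convex programs with at least two constraints, the ball is the only shape that tolerates every growth rate. On analytic nonconvex problems, no shape tolerates growth like a positive power of $\rho$. We have not treated problems with several residuals of least norm, where the linear term $\langle\lambda^k,h\rangle$ also takes part in the selection.
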